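# Certainty equivalence in dynamic self-triggered control with polynomial Lyapunov functions: a sharp condition on the observer rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) selects transmission times by comparing a Lyapunov function $V$ with an average of its past values. When $V$ is evaluated at an observer state, the known stability proof requires a cap on $V$, above which the mechanism samples periodically. We determine when the cap can be removed, under the usual hybrid Lyapunov assumptions and for polynomial $V$ of degree $d$. For $d\le4$, every uniformly globally asymptotically stable observer suffices. For $d>4$, an exponential observer rate of $(d-4)\bar\epsilon/4$ suffices, where $\bar\epsilon$ bounds the growth rate of $V$ that is permitted between transmissions. Planar counterexamples show that the constant $(d-4)/4$ is optimal for every even $d\ge6$. For these degrees and small persistent observer errors of size $\bar e$, the largest safe cap has worst-case order $\bar e^{-4/(d-4)}$.

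## 1. Introduction

In networked control systems (NCS), self-triggered control (STC) saves communication by deciding at each transmission how long the input may be held (Heemels et al., 2012). For nonlinear plants, the dynamic STC of Hertneck and Allgöwer (2021a,b) lets a Lyapunov function $V$ increase temporarily, as long as it stays below a discounted average of its past values. The increase is predicted with the hybrid Lyapunov functions of Carnevale et al. (2007) and Nešić et al. (2009).

Output feedback STC for linear plants is treated by Almeida et al. (2014) and Gleizer and Mazo (2020). For nonlinear plants, Tiberi and Johansson (2015) study the robustness of STC to model errors, and Scheres et al. (2022) study event triggering under measurement noise. The closest work is Hertneck and Allgöwer (2023), where dynamic STC is proved to be stable with any asymptotically stable observer.

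That result does more than substitute the observer state for the plant state. It also truncates the stored values of $V$ at a cap $V_{\max}<\infty$ and samples periodically above it. The cap is motivated there by a possible race between the growth of $V$ and the decay of the observer error. It may be arbitrarily large, but the stability estimate depends on it. This leaves open whether the race can actually be lost, and whether a large cap is harmless.

We answer both questions for polynomial $V$ of degree $d$, under the same assumptions on plant and controller. For $d\le4$ the cap is never needed. For $d>4$ it is not needed if the observer converges exponentially with rate

$$\mu\ge\frac{d-4}{4}\,\bar\epsilon,$$

where $\bar\epsilon$ bounds the growth rates in the Lyapunov estimates. In both cases one stability estimate holds for all caps. For every even $d\ge6$ and every smaller constant, we construct a planar polynomial plant that diverges without the cap. We also find the worst-case order of the largest cap that is safe under persistent observer errors.

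Trade-offs between growth and decay are classical for cascades, see Sussmann and Kokotović (1991), Panteley and Loría (2001) and Arcak et al. (2002). Here, however, the periodically sampled loop is input-to-state stable with respect to the observer error. The instability enters only through the choice of transmission times.

Section 2 describes the closed loop and Section 3 collects assumptions and basic estimates. Section 4 states the results, Section 5 gives an example and Section 6 concludes. The proofs are in the appendices.

### Notation and definitions

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. We call a continuous function *proper* if it is positive definite and radially unbounded. The letter $K$ denotes a positive constant that may change between occurrences and never depends on $V_{\max}$.

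## 2. Setup

The plant, the observer and the held input are

$$\dot x_p=f_p(x_p,\hat u),\quad y=g_p(x_p),\quad \dot x_o=f_o(x_o,\hat u,y),\quad \hat u(t)=g_c(x_o(t_j))$$

for $t\in[t_j,t_{j+1})$, with $t_0=0$. Here $f_p,f_o$ are continuous and $g_p,g_c$ are continuously differentiable. Let $e_o=x_o-x_p$, and let $e(t)=x_o(t_j)-x_p(t)$ on $[t_j,t_{j+1})$. With $f(x,e):=f_p(x,g_c(x+e))$, we have

$$\dot x_p=f(x_p,e),\qquad \dot e=-f(x_p,e),\qquad e(t_j)=e_o(t_j).\tag{1}$$

We use the mechanism of Hertneck and Allgöwer (2023, Algorithm 1). Its data are a function $V$, pairs $(\epsilon_i,T_i)$ for $i=1,\dots,n_p$, a window length $m\ge2$, a rate $\epsilon_{\rm ref}>0$ and a cap $V_{\max}$. Its memory $\eta\in\mathbb R^{m-1}$ is constant between transmissions. Write

$$v_j=V(x_p(t_j)),\quad \hat v_j=V(x_o(t_j)),\quad r_j=|e_o(t_j)|,\quad C_j=\frac1m\Big(\hat v_j+\sum_{k=1}^{m-1}\eta_k(t_j)\Big).$$

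We call $\hat v_j$ the *reading* at $t_j$. If $\hat v_j\le C_j\le V_{\max}$, the mechanism finds for each $i\ge2$ the largest $h\in[0,T_i]$ with

$$\mathrm e^{-\epsilon_ih}\,\hat v_j\le \mathrm e^{-\epsilon_{\rm ref}h}\,C_j.\tag{2}$$

The interval $h_j=t_{j+1}-t_j$ is the maximum of these values and $T_1$. If $\hat v_j\le C_j\le V_{\max}$ fails, then $h_j=T_1$. Any step with $h_j=T_1$ is called a *fallback step*. The memory is updated by

$$\eta(t_{j+1})=\mathrm e^{-\epsilon_{\rm ref}h_j}\big(\eta_2(t_j),\dots,\eta_{m-1}(t_j),\min\{\hat v_j,V_{\max}\}\big).\tag{3}$$

Note that $T_1\le h_j\le\bar T:=\max_iT_i$.

We also allow $V_{\max}=\infty$. This is the certainty equivalence design: the state feedback rule of Hertneck and Allgöwer (2021b, Section IV.A), with $x_o$ in place of $x_p$.

**Definition 1.** Let $\xi=(x_p,e_o,\eta)$. The closed loop is uniformly globally asymptotically stable (UGAS) if there is $\beta\in\mathcal{KL}$ such that every maximal solution exists for all $t\ge0$ and satisfies $|\xi(t)|\le\beta(|\xi(0)|,t)$.

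## 3. Preliminaries

### 3.1 Hybrid Lyapunov functions

Our first assumption is that of Hertneck and Allgöwer (2023, Theorem 1), stated for differentiable $V$. Only $V$ has to be common to all parameter sets.

**Assumption 1.** The function $V$ is proper and continuously differentiable. For each $i$ there are a proper, locally Lipschitz $W_i$, a continuous $H_i\ge0$ and constants $L_i,\gamma_i>0$ such that, for all $x$ and almost all $e$,

$$\langle\nabla W_i(e),-f(x,e)\rangle\le L_iW_i(e)+H_i(x,e),\tag{4}$$

$$\langle\nabla V(x),f(x,e)\rangle\le-\epsilon_iV(x)-H_i^2(x,e)+\gamma_i^2W_i^2(e).\tag{5}$$

Moreover, $\epsilon_1\ge\epsilon_{\rm ref}$, and $T_i=\delta\,T_{\max}(\gamma_i,\Lambda_i)$ for a common $\delta\in(0,1)$. Here $\Lambda_1=L_1+\epsilon_1/2$, $\Lambda_i=\max\{L_i+\epsilon_i/2,1-\delta\}$ for $i\ge2$, and

$$T_{\max}(\gamma,\Lambda)=\int_0^\infty\frac{d\phi}{\gamma(1+\phi^2)+2\Lambda\phi}.\tag{6}$$

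Formula (6) is the integral form of the bound of Nešić et al. (2009). The rates $\epsilon_i$ with $i\ge2$ may be negative. We fix a number $\bar\epsilon>0$ with $\epsilon_i\ge-\bar\epsilon$ for all $i$.

The following estimate is known (Hertneck and Allgöwer, 2023, Proposition 1).

**Proposition 1.** Under Assumption 1 there is $\alpha_0\in\mathcal K$ such that $h_j\le T_i$ implies

$$V(x_p(t))\le \mathrm e^{-\epsilon_i(t-t_j)}\big(v_j+\alpha_0(r_j)\big),\qquad t\in[t_j,t_{j+1}].\tag{7}$$

### 3.2 Sensitivity of the Lyapunov function

**Assumption 2.** The function $V$ is twice continuously differentiable, and $\|\nabla^2V(x)\|\le K_0(1+|x|)^{d-2}$ for some $K_0>0$ and $d\ge4$.

Every polynomial of degree at most $d$ satisfies this assumption. We set

$$\nu:=\frac{d-4}{4}.$$

**Proposition 2.** Under Assumption 1, $|x|^2\le K(1+V(x))$ for all $x$. If Assumption 2 also holds, then for $|x-x'|\le1$,

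$$\big|\sqrt{V(x)}-\sqrt{V(x')}\big|\le K|x-x'|\,\big(1+\min\{V(x),V(x')\}\big)^{\nu+1/2}.\tag{8}$$

Thus (4) and (5) force $V$ to grow at least quadratically, although no growth rate is assumed for $V$ or $W_i$. By (8), the relative error of a large reading is controlled by $|e_o|V^\nu$. This singles out the degree four.

### 3.3 The observer error

**Assumption 3.** There is $\beta_o\in\mathcal{KL}$ such that $|e_o(t)|\le\beta_o(|e_o(0)|,t)$ for all inputs and initial states.

The observer *has rate* $\mu>0$ if one can take $\beta_o(r,t)=\alpha_o(r)\mathrm e^{-\mu t}$ with $\alpha_o\in\mathcal K$.

## 4. The role of the cap in dynamic output feedback STC

We first give the condition under which the cap can be removed, then show that it is sharp, and finally consider errors that do not vanish.

### 4.1 Stability without the cap

**Theorem 1.** Let Assumptions 1–3 hold. Suppose that $d=4$, or that $d>4$ and the observer has a rate

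$$\mu\ge\frac{d-4}{4}\,\bar\epsilon.\tag{9}$$

Then the closed loop is UGAS for every $V_{\max}\in(0,\infty]$, with a function $\beta$ that does not depend on $V_{\max}$.

The proof is in Appendix B.

**Remark 1.** The proof uses Assumption 2 only through (8). If $V$ is a polynomial of degree $d$ with positive definite leading form, then $(1+|x|)^d\le K(1+V(x))$, and the proof of Proposition 2 gives (8) with $\nu=0$. Every observer satisfying Assumption 3 then works without a cap. This covers all polynomial $V$ for plants with one state.

### 4.2 Sharpness of the rate condition

For even $d\ge4$ and $\iota>0$, let $F(s)=s^d+\frac d2s^2$ and

$$Q(x)=F(\iota x_1+x_2)+F(\iota x_1-x_2)-2F(\iota x_1).\tag{10}$$

Expanding gives the sum of squares

$$Q(x)=d\,x_2^2+2\sum_{k=1}^{d/2}\binom d{2k}(\iota x_1)^{d-2k}x_2^{2k}.\tag{11}$$

With $P=\partial Q/\partial x_2$ and $x_p=(x_1,x_2)$, consider

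$$\dot x_1=x_1+\hat u,\quad \dot x_2=-\tfrac12P(x),\quad y=x_1,\quad g_c(x)=-2x_1,\quad V(x)=\tfrac13x_1^2+Q(x).\tag{12}$$

**Proposition 3.** Let $0<\iota\le0.05$, $0<T_1\le0.4$, $1.3\le T_2<\ln4/(1+18\iota^2)$ and $0<\epsilon_{\rm ref}\le\frac12$. Then (12) satisfies Assumption 1 with $n_p=2$, these $T_1,T_2$, and

$$\epsilon_1=\tfrac12,\qquad -\epsilon_2=\bar\epsilon=1+12\iota^2.$$

The second parameter set is almost exact. Without observer error, holding the input for the time $\ln 4$ multiplies $x_1$ by $-2$. On the axis $x_2=0$ it therefore multiplies $V$ by $4$, which is a growth rate of $1$.

**Theorem 2.** Let $d\ge6$ be even, $m\ge2$ and $0<\vartheta<(d-4)/4$. There are parameters $\iota,T_1,T_2$ as in Proposition 3 and a locally Lipschitz observer for (12) with rate $\mu=\vartheta\bar\epsilon$ such that the following holds. For $V_{\max}=\infty$ and every $\epsilon_{\rm ref}\in(0,\frac12]$, there are solutions with arbitrarily small $|e_o(0)|$ along which $|x_p(t_j)|$ grows exponentially.

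Both statements are proved in Appendix C. The constant in (9) is therefore optimal over the class of loops considered, although a particular loop may tolerate a slower observer.

With a finite cap, a solution from Theorem 2 is followed until a reading first exceeds $V_{\max}$. Hence the overshoot from one fixed initial state tends to infinity with $V_{\max}$.

**Remark 2.** A high degree can be forced by the plant. If $W_1=c|e|$, then letting $e\to0$ in (4) gives $H_1(x,0)\ge c|f(x,0)|$, and (5) gives $|\nabla V(x)|\ge c^2|f(x,0)|$. With this standard choice of $W_1$, a polynomial loop of degree five requires $d\ge6$.

### 4.3 Persistent observer errors

We now drop Assumption 3 and let $x_o=x_p+e_o$ for an arbitrary continuous signal $e_o$, as may result from measurement noise.

**Theorem 3.**

(a) Let Assumptions 1 and 2 hold. There are $c_0>0$ and $\alpha\in\mathcal K$, independent of $V_{\max}\in(0,\infty)$, such that

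$$\sup_t|e_o(t)|\le\bar e\quad\text{and}\quad\bar e\,(1+V_{\max})^\nu\le c_0$$

imply $\limsup_{t\to\infty}|x_p(t)|\le\alpha(\bar e)$ for every initial state.

(b) Let $d\ge4$ be even and $m\ge2$. For (12) with suitable fixed parameters as in Proposition 3, there is $K$ with the following property. For every $V_{\max}\in(0,\infty)$, some error with $\sup_t|e_o(t)|\le KV_{\max}^{-\nu}$ admits a solution with periodic $x_p$ and $v_j\ge V_{\max}/K$ for all $j$.

Part (a) is proved in Appendix B and part (b) in Appendix C. For even $d\ge6$ and small $\bar e$, caps below a small multiple of $\bar e^{-4/(d-4)}$ are thus safe. Caps above a large multiple can admit a permanent oscillation with $V$ comparable to the cap.

## 5. Example

The instability also occurs with a polynomial observer. Take (12) with $d=6$ and $\iota=0.01$. Writing $s=x_1/100$, we have

$$\dot x_2=-6x_2-30s^4x_2-60s^2x_2^3-6x_2^5,\qquad V=\tfrac13x_1^2+6x_2^2+30s^4x_2^2+30s^2x_2^4+2x_2^6.$$

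Choose $m=2$, $\epsilon_{\rm ref}=0.01$, $T_1=\ln1.4$ and $T_2=\ln3.9$. With $\tilde y=x_{o,1}-y$, use

$$\dot x_{o,1}=y+\hat u-\mu\tilde y,\qquad \dot x_{o,2}=-\tfrac12P(y,x_{o,2}-\tilde y)-\mu\tilde y.$$

This is the observer (C.2) with $p\equiv1$, so it has rate $\mu$ for $0<\mu\le6$. Since $\bar\epsilon=1.0012$, Theorem 1 gives UGAS without a cap for $0.5006\le\mu\le6$.

Now let $\mu=0.05$ and $V_{\max}=\infty$. Start from $x_p(0)=(X,0)$, $e_o(0)=(b,b)$ and $\eta(0)=0$, with $b>0$ fixed and $X$ large. Suppose the intervals alternate between $T_1$ and $T_2$. To leading order in $X$, they multiply $x_1$ by $0.6$ and by $-1.9$. This is a growth rate of $g=\ln1.14/\ln5.46\approx0.077>\mu$.

Formula (C.3) then shows that the readings are proportional to $x_1(t_j)^4\mathrm e^{-0.1t_j}$, up to a relative error $O(1/X)$ that is uniform in $j$. Two facts follow.

- A short interval multiplies the reading by about $0.125$. Then $C_j/\hat v_j\approx4.48$ exceeds $\mathrm e^{(\bar\epsilon+\epsilon_{\rm ref})T_2}\approx3.96$, so the mechanism selects $T_2$.
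- A full cycle multiplies the reading by about $1.43$. The reading after a long interval is thus the largest so far, and the mechanism selects $T_1$.

By induction the mechanism does alternate, and $|x_1|$ grows by about 14% per cycle. The cause is that the readings scale like $x_1^4$, whereas the true values of $V$ scale like $x_1^2$. The mechanism overestimates the progress made in each short interval.

## 6. Conclusion

Under the hybrid Lyapunov assumptions, quadratic and quartic Lyapunov functions allow certainty equivalence in dynamic STC with every observer satisfying Assumption 3. For even degree $d\ge6$, the worst-case requirement on the observer rate is exactly $\mu\ge(d-4)\bar\epsilon/4$. The same exponent determines the worst-case order of the largest safe cap under persistent errors. For such Lyapunov functions, the cap should be chosen with the observer's accuracy in mind.

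## Appendix A

By continuity, (5) holds for all $e$, and (4) holds for every element of the Clarke gradient of $W_i$. Hence $\frac d{dt}W_i\le L_iW_i+H_i$ almost everywhere along (1).

**Proof of Proposition 1.** We recall the standard argument and omit the index $i$. Since $T<T_{\max}(\gamma,\Lambda)$, the equation $\dot\phi=-2\Lambda\phi-\gamma(1+\phi^2)$ has a nonnegative solution on $[0,T]$. For $U=V+\gamma\phi(t-t_j)W^2$, (4) and (5) give

$$\dot U\le-\epsilon V+2(L-\Lambda)\gamma\phi W^2-(H-\gamma\phi W)^2\le-\epsilon U.$$

This proves (7) for any $\alpha_0\in\mathcal K$ with $\alpha_0(|e|)\ge\max_i\gamma_i\phi_i(0)W_i^2(e)$. ∎

**Proof of Proposition 2.** We use the first parameter set and omit its index. Choose $R$ such that $W(e)\le1$ implies $|e|\le R$. Let $V_0=\max\{2\gamma^2/\epsilon,(1+L)^2\}$.

Given $x$ with $V(x)>V_0$, follow a solution of the differential equations (1) from $(x,0)$. Reset $e$ to zero whenever $W(e)$ reaches $1$ or the current segment has lasted one time unit. Stop when $V$ reaches $V_0$. On each segment $x_p+e$ is constant and $|e|\le R$. So the solution exists throughout the segment, and $x_p$ moves by at most $R$.

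Until the process stops,

$$\dot V\le-\tfrac\epsilon2V-H^2\le-\tfrac\epsilon4V-\sqrt{\epsilon V}\,H.$$

With $c=\min\{\epsilon/8,\sqrt\epsilon/2\}$, this gives $\frac d{dt}\sqrt V\le-c(1+L+H)$. Since $\dot W\le L+H$, the integral of $1+L+H$ over each completed segment is at least $1$. At most $\sqrt{V(x)}/c$ segments are therefore completed, and the process stops in the compact set $\{V\le V_0\}$. The distance from $x$ to this set is at most $R(1+\sqrt{V(x)}/c)$, which proves the first claim.

For (8) we use the argument behind the inequality of Glaeser (1963). Since $\nabla V(0)=0$, we have $|\nabla V(x)|\le K_0(1+|x|)^{d-1}$. On the ball of radius $1+|x|$ around $x$, the Hessian is bounded by $M=K_0(2+2|x|)^{d-2}$. This ball contains $x-\nabla V(x)/M$, so Taylor's formula gives

$$0\le V\big(x-\nabla V(x)/M\big)\le V(x)-\frac{|\nabla V(x)|^2}{2M}.$$

Thus $|\nabla\sqrt V(x)|\le K(1+|x|)^{(d-2)/2}$ for $x\ne0$. On the segment from $x$ to $x'$, the first claim bounds $1+|\cdot|$ by $K(1+\min\{V(x),V(x')\})^{1/2}$. Integrating along this segment gives (8), because $(d-2)/4=\nu+1/2$. ∎

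## Appendix B

Define

$$q=\mathrm e^{-\epsilon_{\rm ref}T_1/2}<1,\qquad Y_j=\max\{v_j,|\eta(t_j)|_\infty\}^{1/2},\qquad \theta_j=r_j\big(1+\min\{v_j,V_{\max}\}\big)^\nu.$$

At a non-fallback step we have $\hat v_j\le C_j$, hence $mC_j\le C_j+(m-1)|\eta(t_j)|_\infty$. Such a step therefore satisfies

$$\hat v_j\le C_j\le\min\{|\eta(t_j)|_\infty,V_{\max}\}.\tag{B.1}$$

**Lemma 1.** Under Assumptions 1 and 2, there are $K_1>0$ and $\alpha_1\in\mathcal K$, independent of $V_{\max}\in(0,\infty]$, such that $r_j\le1$ implies

$$Y_{j+1}\le(q+K_1\theta_j)Y_j+\alpha_1(r_j).\tag{B.2}$$

*Proof.* Let $D_j=Kr_j(1+\min\{v_j,V_{\max}\})^{\nu+1/2}$, with $K$ from (8). If $\min\{v_j,\hat v_j\}\le V_{\max}$, then (8) gives

$$\big|\sqrt{v_j}-\sqrt{\hat v_j}\big|\le D_j.\tag{B.3}$$

Otherwise $V_{\max}<v_j$. In both cases $\min\{\hat v_j,V_{\max}\}^{1/2}\le\sqrt{v_j}+D_j$, and (3) yields

$$|\eta(t_{j+1})|_\infty^{1/2}\le q(Y_j+D_j).$$

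At a fallback step, (7) with $i=1$ gives $\sqrt{v_{j+1}}\le qY_j+\sqrt{\alpha_0(r_j)}$.

At any other step, (2) holds for $h=h_j\le T_i$ and some $i$, and (B.1) makes (B.3) available. Hence

$$\sqrt{v_{j+1}}\le \mathrm e^{-\epsilon_ih_j/2}\Big(\sqrt{\hat v_j}+D_j+\sqrt{\alpha_0(r_j)}\Big)\le qY_j+\mathrm e^{\bar\epsilon\bar T/2}\Big(D_j+\sqrt{\alpha_0(r_j)}\Big).$$

Finally, $D_j\le Kr_j$ if $v_j\le1$, and $D_j\le K\theta_jY_j$ if $v_j>1$. These estimates combine to (B.2). ∎

**Proof of Theorem 1.** Fix $r>0$. Let $\mathcal S_r$ be the set of all maximal solutions with $|\xi(0)|\le r$, for all caps in $(0,\infty]$. By (7), Assumption 3 and $h_j\ge T_1$, they exist for all time.

*Step 1: bounds on finite horizons.* Put

$$z_j=\mathrm e^{-\bar\epsilon t_j}v_j,\qquad Z_j=\sup_{\mathcal S_r}z_j,\qquad \omega_j=\alpha_0(\beta_o(r,0))\,\mathrm e^{-\bar\epsilon T_1j},\qquad \sigma_J=\sum_{j\ge J}\omega_j.$$

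By (7),

$$z_{j+1}\le z_j+\omega_j\ \text{ at every step},\qquad z_{j+1}\le qz_j+\omega_j\ \text{ at fallback steps}.\tag{B.4}$$

In particular $Z_j\le Z_0+\sigma_0$. Together with (3), (7) and Assumption 3, this bounds $\xi$ on each bounded time interval, uniformly over $\mathcal S_r$. The bound tends to zero as $r\to0$.

*Step 2: $Z_j\to0$.* Fix $J$ and let $j>J$. If one of the steps $J,\dots,j-1$ is a fallback step, then (B.4) gives $z_j\le qZ_J+\sigma_J$.

If none is, then (B.1) and (3) show that $|\eta|_\infty$ does not increase during these steps. Hence $\hat v_{j-1}\le|\eta(t_J)|_\infty$. Since $V$ is proper and $r_{j-1}\le\beta_o(r,0)$, this bounds $x_p(t_{j-1})$. By (7) and Step 1, $v_j\le B_J$ for a constant $B_J$ that is independent of $j$ and of the solution in $\mathcal S_r$. Thus

$$Z_j\le\max\{qZ_J+\sigma_J,\ B_J\mathrm e^{-\bar\epsilon T_1j}\}.$$

The finite number $\bar Z=\limsup_jZ_j$ therefore satisfies $\bar Z\le qZ_J+\sigma_J$ for all $J$. Letting $J\to\infty$ gives $\bar Z\le q\bar Z$, so $\bar Z=0$.

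*Step 3: uniform convergence.* We have $r_j\le\beta_o(r,jT_1)\to0$. If $d=4$, then $\theta_j=r_j$. If $d>4$, then (9) gives

$$\theta_j\le\alpha_o(r)\,\mathrm e^{-\nu\bar\epsilon t_j}(1+v_j)^\nu\le\alpha_o(r)\big(\mathrm e^{-\bar\epsilon T_1j}+Z_j\big)^\nu.$$

In both cases $\theta_j\to0$ uniformly over $\mathcal S_r$. From an index that depends only on $r$, Lemma 1 gives

$$Y_{j+1}\le\tfrac{1+q}2\,Y_j+\alpha_1(\beta_o(r,jT_1)).$$

By Step 1, $Y_j\to0$ uniformly. By (7) and Assumption 3, $\xi(t)\to0$ uniformly over $\mathcal S_r$.

*Step 4: the $\mathcal{KL}$ bound.* The function $\beta_*(r,t)=\sup_{\mathcal S_r}\sup_{s\ge t}|\xi(s)|$ is finite, nondecreasing in $r$, and nonincreasing in $t$ with limit zero. Uniform convergence over $\mathcal S_1$ and Step 1 show that $\beta_*(r,0)\to0$ as $r\to0$. Any such function is bounded above by a $\mathcal{KL}$ function. By construction, it does not depend on the cap. ∎

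**Proof of Theorem 3(a).** Take $c_0=\min\{1,(1-q)/(2K_1)\}$. Then $r_j\le1$ and $\theta_j\le c_0$ for all $j$. Lemma 1 gives $\limsup_jY_j\le2\alpha_1(\bar e)/(1-q)$. The claim follows from (7), since $V$ is proper. ∎

## Appendix C

**Proof of Proposition 3.** Let $A=F'(\iota x_1+x_2)-F'(\iota x_1)$ and $B=F'(\iota x_1)-F'(\iota x_1-x_2)$. Then $P=A+B$ and $\partial Q/\partial x_1=\iota(A-B)$. Since $F$ is convex, $A$ and $B$ have the same sign, so $|\partial Q/\partial x_1|\le\iota|P|$.

Moreover, $\partial P/\partial x_2\ge2d$, and $Q=P=0$ at $x_2=0$. Hence $d\,x_2^2\le Q\le P^2/(4d)$. In particular $V$ is proper.

The components of $f$ are $f_1=-x_1-2e_1$ and $f_2=-P/2$. Therefore

$$\langle\nabla Q,f\rangle+f_2^2\le\iota|P||f_1|-\tfrac14P^2\le2\iota^2f_1^2-\tfrac18P^2\le4\iota^2x_1^2+16\iota^2e_1^2-Q.\tag{C.1}$$

*First parameter set.* Take $W_1=|e|/\sqrt3$, $H_1=|f|/\sqrt3$ and $L_1=1/4$, so that (4) holds. Adding the identity $\frac23x_1f_1+\frac13f_1^2=\frac13(4e_1^2-x_1^2)$ to (C.1) gives

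$$\langle\nabla V,f\rangle+H_1^2\le-(1-12\iota^2)V+(4+48\iota^2)W_1^2.$$

So (5) holds with $\epsilon_1=1/2$ and any $\gamma_1\ge2.2$.

*Second parameter set.* Take $W_2=|e|$, $L_2=4/3$ and $H_2^2=(x_1+\frac23e_1)^2+f_2^2$. Then (4) follows from $-f=(\frac43e_1,0)+(x_1+\frac23e_1,-f_2)$. Adding the identity

$$\tfrac23x_1f_1+\big(x_1+\tfrac23e_1\big)^2=\tfrac13x_1^2+\tfrac49e_1^2$$

to (C.1) gives (5) with $\epsilon_2=-(1+12\iota^2)$ and $\gamma_2=\frac23\sqrt{1+36\iota^2}$.

*The intervals.* Let $T^*=T_{\max}(\gamma_2,\frac56-6\iota^2)$. For $\iota=0$ the denominator in (6) is $\frac23(\phi+2)(\phi+\frac12)$, and the integral equals $\ln4$. Comparing denominators gives

$$\frac{\ln4}{1+18\iota^2}\le T^*\le\frac{\ln4}{1-8\iota^2}.$$

Thus $\delta:=T_2/T^*$ lies in $(0.9,1)$. Consequently $\Lambda_2=\frac56-6\iota^2$ and $T_2=\delta T_{\max}(\gamma_2,\Lambda_2)$.

Finally, $\Lambda_1=1/2$. The quantity $\delta T_{\max}(\gamma_1,1/2)$ exceeds $0.9/2.2>0.4$ at $\gamma_1=2.2$ and tends continuously to zero as $\gamma_1\to\infty$. It therefore equals $T_1$ for some $\gamma_1\ge2.2$. ∎

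The remaining proofs use two properties of the mechanism for this loop. Let $\kappa=17m$ and $\eta(0)=0$, and suppose that $\hat v_k\le V_{\max}$ for all $k\le j$.

- **(R1)** If $\hat v_j>0$ and $\hat v_j\ge\hat v_k$ for all $k<j$, then $h_j=T_1$.
- **(R2)** If $j\ge1$ and $\hat v_{j-1}\ge\kappa\hat v_j$, then $h_j=T_2$.

For (R1), every entry of $\eta(t_j)$ is smaller than $\hat v_j$, so $C_j<\hat v_j$. For (R2), note that $\mathrm e^{(2\epsilon_{\rm ref}+\bar\epsilon)T_2}\le4^{2.03}<17$. Hence

$$V_{\max}\ge C_j\ge\tfrac1m\mathrm e^{-\epsilon_{\rm ref}T_2}\hat v_{j-1}\ge \mathrm e^{(\epsilon_{\rm ref}+\bar\epsilon)T_2}\hat v_j,$$

and (2) holds for $i=2$ and $h=T_2$.

**Proof of Theorem 2.**

*Step 1: a family of observers.* Let $0<\mu\le d$, and let $p$ be smooth, positive and periodic. Define

$$\Psi(s)=s\,p(-\mu^{-1}\ln|s|),\qquad \Phi(s)=s\Psi'(s),\qquad\Psi(0)=\Phi(0)=0.$$

Both functions are globally Lipschitz. With $\tilde y=x_{o,1}-y$, consider

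$$\dot x_{o,1}=y+\hat u-\mu\tilde y,\qquad \dot x_{o,2}=-\tfrac12P\big(y,x_{o,2}-\Psi(\tilde y)\big)-\mu\Phi(\tilde y).\tag{C.2}$$

Then $\dot{\tilde y}=-\mu\tilde y$. The variable $\zeta=x_{o,2}-\Psi(\tilde y)$ satisfies $\dot\zeta=-P(x_1,\zeta)/2$, which is the equation of $x_2$. Since $\partial P/\partial x_2\ge2d$, the difference $\zeta-x_2$ decays with rate $d$. From $e_o=(\tilde y,\Psi(\tilde y)+\zeta-x_2)$ we obtain $|e_o(t)|\le K|e_o(0)|\mathrm e^{-\mu t}$ for every input.

*Step 2: readings along a prescribed schedule.* For $N\ge1$, let $s_0=0$. Let $s_{j+1}-s_j$ equal $T_1$ if $N+1$ divides $j$, and $T_2$ otherwise. Define

$$\Pi=T_1+NT_2,\qquad a_j=\prod_{k<j}\big(2-\mathrm e^{s_{k+1}-s_k}\big),\qquad g=\frac{\ln(2-\mathrm e^{T_1})+N\ln(\mathrm e^{T_2}-2)}{\Pi}.$$

Then $|a_{j+N+1}|=\mathrm e^{g\Pi}|a_j|$, so $|a_j|$ lies between two positive multiples of $\mathrm e^{gs_j}$. Suppose that $2\mu<(d-4)g$ and that $p$ has period $\Pi$.

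Choose $b>0$ with $p(t-\mu^{-1}\ln b)=p(t)$ for all $t$. The values $b=\mathrm e^{-\mu k\Pi}$, $k\in\mathbb N$, show that $b$ can be arbitrarily small. Start from $x_p(0)=(X,0)$, $e_o(0)=(b,\Psi(b))$ and $\eta(0)=0$. Then $x_2\equiv\zeta\equiv0$ and

$$e_o(t)=b\,\mathrm e^{-\mu t}\,(1,p(t)).$$

If transmissions occur at the times $s_j$, then with $h=s_{j+1}-s_j$,

$$x_1(s_{j+1})=(2-\mathrm e^h)\,x_1(s_j)-2(\mathrm e^h-1)\,b\,\mathrm e^{-\mu s_j}.$$

Hence $|x_1(s_j)/a_j-X|\le6b\sum_{k\ge1}|a_k|^{-1}<\infty$. It follows that $x_{o,1}(s_j)=a_jX(1+O(1/X))$ as $X\to\infty$. Here and below, the error terms are uniform in $j$.

By (11), $V(x_o)$ contains the term $d(d-1)(\iota x_{o,1})^{d-2}x_{o,2}^2$. Relative to this term, the other terms of $Q$ are $O(X^{-2})$ at the times $s_j$, because $x_{o,2}$ is bounded. The term $x_{o,1}^2/3$ has relative size

$$O\big(X^{4-d}\,\mathrm e^{(2\mu-(d-4)g)s_j}\big)=O(X^{-2}).$$

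Therefore

$$V(x_o(s_j))=d(d-1)(\iota X)^{d-2}b^2\,w_j\,\big(1+O(1/X)\big),\qquad w_j:=|a_j|^{d-2}\mathrm e^{-2\mu s_j}p(s_j)^2.\tag{C.3}$$

*Step 3: choice of the parameters.* Let $T_1=0.4$. As $N\to\infty$ and $T_2\uparrow\ln4$, we have $g\to1/2$. Since $\vartheta<(d-4)/4$, we can fix $N$ and $T_2\in[1.3,\ln4)$ with $2\vartheta<(d-4)g$. Next fix $\iota$ so small that Proposition 3 applies and $\mu:=\vartheta(1+12\iota^2)$ satisfies $2\mu<(d-4)g$. Note that $\mu<d$.

The times $s_0,\dots,s_N$ are distinct points of $[0,\Pi)$. We can thus choose $p$ such that $w_j=(2\kappa)^{-j}$ for $j=0,\dots,N$. By periodicity,

$$w_{j+N+1}=Gw_j,\qquad G=\mathrm e^{((d-2)g-2\mu)\Pi}>1.$$

If $N+1$ divides $j$, then $w_j\ge Gw_k$ for all $k<j$. Otherwise $w_{j-1}=2\kappa w_j$.

For large $X$, (C.3) shows that the values $V(x_o(s_j))$ satisfy the hypothesis of (R1) in the first case and that of (R2) in the second. By induction, the mechanism with $V_{\max}=\infty$ produces exactly $t_j=s_j$. Hence $|x_1(t_j)|\ge|a_j|X/2$, which grows like $\mathrm e^{gt_j}$. ∎

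**Proof of Theorem 3(b).** Take $\iota=0.01$, $T_1=\ln(13/9)$ and $T_2=\ln(19/5)$. When $e_{o,1}=0$, these intervals multiply $x_1$ by $5/9$ and $-9/5$.

Define $X>0$ by $V_{\max}=\kappa X^2$. Since $V(X,0)=X^2/3<V_{\max}$, there is $b>0$ with $V(X,b)=V_{\max}$. By (11), $d(d-1)(\iota X)^{d-2}b^2\le\kappa X^2$, so $b\le KV_{\max}^{-\nu}$.

Let $e_{o,1}\equiv0$. Let $e_{o,2}$ be continuous with values in $[0,b]$, equal to $b$ at the times $k(T_1+T_2)$ and to $0$ at the times $k(T_1+T_2)+T_1$, for $k=0,1,\dots$ Start from $x_p(0)=(X,0)$ and $\eta(0)=0$, so that $x_2\equiv0$.

Along the schedule $T_1,T_2,T_1,\dots$, the sampled values of $x_1$ are $X,\frac59X,-X,-\frac59X,X,\dots$ Since $V$ is even in $x_1$, the readings alternate between $V_{\max}$ and $25X^2/243\le V_{\max}/\kappa$. By (R1), (R2) and induction, the mechanism produces this schedule. The plant state is therefore periodic, and $v_j\ge25V_{\max}/(243\kappa)$ for all $j$. ∎
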